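# Mode-by-Mode Uniqueness Conditions for Personalized Coupled Tensor Decomposition: Limits and Matching Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A personalized coupled tensor decomposition writes each dataset as a multilinear view of a common tensor of rank $R$, plus a distinct tensor of rank $L$. The uniqueness conditions of Borsoi, Usevich, Brie and Adali inspect one mode at a time, so they tolerate any dependence between modes. For $N\times N\times N$ datasets they require $R+L\le 3N/2-1$. We determine how far conditions of this kind can go. If $L\ge N$ and $R+L\ge 2N-1$, the common tensor can be ambiguous although every mode is generic, whatever the measurement operators and the number of datasets. Conversely, if $L<N$ or $R+L\le 2N-7$, it is unique given enough datasets with invertible or generic operators. The threshold for $L$ is thus exact when $R\ge N-1$, and at most five values are undecided otherwise. The main tool is an extension of Kruskal's theorem: a single generic factor matrix raises the admissible rank from $3N/2-1$ to $2N-7$, even if the other two factors are chosen as functions of it.

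## I. Introduction

Personalized coupled tensor decompositions (CTDs) separate what several datasets share from what is specific to each. Borsoi, Usevich, Brie and Adali [1] introduced a general model of this type, with applications to fMRI and to spectral image fusion, and gave conditions under which the common tensor can be recovered. This paper asks how much those conditions can be relaxed.

**Dependence between modes:** The hypotheses in the generic theorem of [1] are established through ranks and Kruskal ranks, and each matrix involved belongs to a single mode. The theorem is stated for jointly continuous factors, but its proof needs only that the factors *within each mode* have a density. The modes may be tied together in any way, for instance by symmetry or by biorthogonality. We call a guarantee with this robustness *mode-wise*.

**Uniqueness beyond Kruskal's bound:** Consider one $N\times N\times N$ tensor with $r$ terms. Kruskal's theorem [2] is mode-wise and reaches $r\le 3N/2-1$. Derksen [4] showed that it is sharp in terms of Kruskal ranks. The uni-mode condition of [3] and the Lovitz–Petrov theorem [5] are also mode-wise, and they stop at the same value. Recent results on border rank [6] and on algorithms [7] remain in that range.

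Larger ranks are known when the factors of different modes are generic *jointly*. They include $2N-1-\sqrt N$ in [8], $(2-\varepsilon)N$ with an efficient algorithm in [9], and order $N^2$ in [10]. To our knowledge, it was not known whether a mode-wise condition can pass $3N/2$, or where such conditions must stop.

**Contribution:** The results are the following.

1) We construct ambiguous decompositions in which every mode is generic, for arbitrary operators and any number of datasets (Theorem 2). No mode-wise condition can pass this barrier.

2) We prove a deterministic extension of Kruskal's theorem (Theorem 3). With one generic factor, it gives uniqueness up to the sum of the two smallest dimensions minus seven (Theorem 4 and Corollary 1).

3) We obtain recovery guarantees that contain those of [1] for operators of full row rank and nearly meet the barrier (Theorems 5 and 6). With many datasets, $R$ can be arbitrary, and no dataset needs to have a unique decomposition or a full-resolution mode.

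For $N\times N\times N$ datasets with identity operators and enough datasets, the picture is as follows.

| Hypothesis on each mode | Recovery holds if | Recovery can fail if |
|---|---|---|
| Conditions of [1] | $R+L\le \frac{3N}{2}-1$ | not studied |
| Maximal Kruskal rank | $L+\min(R,L)\le \frac{3N}{2}-1$ | this inequality fails |
| Generic | $L<N$ or $R+L\le 2N-7$ | $L\ge N$ and $R+L\ge 2N-1$ |

Sections II and III give the background and the model. Section IV contains the lower bounds, and Section V the matching guarantees.

## II. Background

### A. Definitions and notation

We write $[\![A,B,C]\!]=\sum_{i=1}^r a_i\circ b_i\circ c_i$, where $a_i,b_i,c_i$ are the columns of $A,B,C$. The submatrix of $A$ with columns in $J$ is $A_J$, and $\operatorname{span}A$ is the column space. The Kruskal rank $\operatorname{kr}A$ is the largest $k$ such that any $k$ columns are independent. The Khatri–Rao and entrywise products are $\odot$ and $*$. The data are real, but subspaces and null spaces are taken over $\mathbb C$.

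### B. Canonical polyadic decomposition

A decomposition with $r$ terms is *unique* if every decomposition of the same tensor into $r$ terms, zero terms allowed, has the same terms up to order.

**Theorem 1** ([2]). *If $\operatorname{kr}A+\operatorname{kr}B+\operatorname{kr}C\ge 2r+2$, then $[\![A,B,C]\!]$ is unique.*

We also use that $A\odot B$ has full column rank when $\operatorname{kr}A+\operatorname{kr}B>r$ [11].

### C. Generic matrices

A collection of matrices is *generic over* a field $\mathbb K\subset\mathbb C$ if all its entries are algebraically independent over $\mathbb K$. For countable $\mathbb K$, this excludes a Lebesgue null set. We use three standard facts.

**G1:** Generic matrices have maximal Kruskal rank. If $X_1,X_2,\dots$ are jointly generic, so are $Q_1X_1,Q_2X_2,\dots$ for matrices $Q_i$ over $\mathbb K$ of full row rank.

**G2:** If $X$ is generic of size $n\times w$ with $w<n$, then $\operatorname{span}X$ is a generic point of the Grassmannian. It has transcendence degree $w(n-w)$ over $\mathbb K$ and contains no nonzero vector with entries in $\mathbb K$.

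**G3:** Let $X_1,\dots,X_K$ be jointly generic over $\mathbb K_0$, and let $\mathbb K\supset\mathbb K_0$ have transcendence degree at most $\omega$. Then all but at most $\omega$ of the $X_k$ are generic over $\mathbb K$. Indeed, each exception lowers the transcendence degree of the collection by at least one, and the total loss is at most $\omega$.

## III. Personalized coupled tensor decomposition with dependent modes

The model of [1] is
$$\mathcal Y_k=\mathscr P_k(\mathcal C)+\mathcal D_k,\qquad k=1,\dots,K,$$
where
$$\mathcal C=[\![C_1,C_2,C_3]\!],\qquad \mathcal D_k=[\![D_{k,1},D_{k,2},D_{k,3}]\!],\qquad \mathscr P_k(\mathcal C)=[\![P_{k,1}C_1,P_{k,2}C_2,P_{k,3}C_3]\!].$$
Here $C_j\in\mathbb R^{M_j\times R}$ and $D_{k,j}\in\mathbb R^{N_{k,j}\times L_k}$, with $R,L_k\ge1$. We assume that the known operators $P_{k,j}\in\mathbb R^{N_{k,j}\times M_j}$ have full row rank and that $N_{k,j}\ge2$. The dimensions of $\mathcal Y_k$ in increasing order are denoted by $n_k\le n_k'\le n_k''$.

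The common tensor is *recoverable* if all factor matrices of these sizes that produce the same data produce the same $\mathcal C$. The tensors $\mathcal D_k$ are then determined too. We collect the factors of mode $j$ in $\Theta_j=(C_j,D_{1,j},\dots,D_{K,j})$.

**Definition 1.** The model is *mode-wise unique* if there are null sets $Z_1,Z_2,Z_3$ such that $\mathcal C$ is recoverable whenever $\Theta_j\notin Z_j$ for $j=1,2,3$.

Take any uniqueness criterion that applies a separate test to each $\Theta_j$. If almost every input passes each test, the model is mode-wise unique. Conversely, mode-wise uniqueness gives recovery with probability one whenever each $\Theta_j$ has a density.

In this setting, conditions A4–A6 of [1, Theorem 4] ask for Kruskal's inequality
$$\sum_{j=1}^3\min(N_{k,j},R+L_k)\ge 2(R+L_k)+2 \tag{1}$$
in at least two datasets, including one with $P_{k,j}$ invertible for each mode $j$.

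## IV. Non-uniqueness of the decomposition

### A. A limit for all mode-wise conditions

**Theorem 2.** *Suppose that, for some ordering of the modes, one of the following holds.*

**N1:** *For every $k$, $\;L_k+\min(R+1,N_{k,1},N_{k,2})\ge N_{k,1}+N_{k,2}$.*

**N2:** *There are a dataset $\xi$ and a vector $e\ne0$ such that $P_{k,3}e=0$ for all $k\ne\xi$, and $R+L_\xi\ge N_{\xi,1}+N_{\xi,2}$.*

*Then there is a distribution of the factors under which each $\Theta_j$ has a density and $\mathcal C$ is almost surely not recoverable. In particular, the model is not mode-wise unique.*

A rank-deficient Khatri–Rao product is a known cause of non-uniqueness [12]. The next lemma, a form of Gale duality [13], produces linear dependences of this kind while keeping each factor generic.

**Lemma 1.** *Let $F\in\mathbb R^{n_1\times n_2}$ have rank $f$, and let $\ell\ge n_1+n_2-f$. There are random matrices $A\in\mathbb R^{n_1\times\ell}$ and $B\in\mathbb R^{n_2\times\ell}$, each having a density, such that $AB^\top=F$.*

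*Proof.* By Gaussian elimination, write $F=U\operatorname{diag}(I_f,0)V^\top$ with $U,V$ invertible and measurable in $F$. Let $E_1$ consist of rows $1,\dots,n_1$ of $I_\ell$. Let $E_2$ consist of rows $1,\dots,f$ and $n_1+1,\dots,n_1+n_2-f$. For an $\ell\times\ell$ standard Gaussian matrix $G$, put
$$A=UE_1G,\qquad B=VE_2G^{-\top}.$$
Then $AB^\top=F$. Both $G$ and $G^{-\top}$ have densities, and $A$ and $B$ are their images under surjective linear maps. ∎

*Proof of Theorem 2.* In both cases $\Theta_3$ is Gaussian and independent of everything else.

**Case N1.** Draw $C_1,C_2$ and $u\in\mathbb R^{M_1}$, $v\in\mathbb R^{M_2}$ as independent Gaussians, and put $F=uv^\top-C_1C_2^\top$. Almost surely,
$$F_k=P_{k,1}FP_{k,2}^\top\quad\text{has rank}\quad\min(R+1,N_{k,1},N_{k,2}).$$
Given these variables, apply Lemma 1 independently for each $k$ to obtain $D_{k,1}D_{k,2}^\top=F_k$. Then $\Theta_1$ and $\Theta_2$ each have a density.

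Let $c$ be the first column of $C_3$, and define
$$\mathcal C'=\mathcal C+F\circ c=u\circ v\circ c+[\![C_1,C_2,C_3-c\mathbf 1^\top]\!],$$
$$\mathcal D_k'=\mathcal D_k-F_k\circ P_{k,3}c=[\![D_{k,1},D_{k,2},D_{k,3}-P_{k,3}c\mathbf 1^\top]\!].$$
The first column of $C_3-c\mathbf 1^\top$ vanishes, so $\mathcal C'$ has at most $R$ terms. The new tensors produce the same data, and $\mathcal C'\ne\mathcal C$ almost surely.

**Case N2.** Apply Lemma 1 with $F=0$, $U=I$, $V=I$ and $\ell=R+L_\xi$. This gives
$$[A,D_{\xi,1}]\,[B,D_{\xi,2}]^\top=0,$$
where $A$ and $B$ have $R$ columns. Lift $A$ and $B$ to $C_1$ and $C_2$, with $P_{\xi,1}C_1=A$ and $P_{\xi,2}C_2=B$, using independent Gaussian components in the null spaces of the operators. Draw the remaining factors as independent Gaussians. Each $\Theta_j$ then has a density.

Adding $e\mathbf 1^\top$ to $C_3$ and $P_{\xi,3}e\mathbf 1^\top$ to $D_{\xi,3}$ leaves every dataset unchanged, and adds $(C_1C_2^\top)\circ e$ to $\mathcal C$. It remains to check that $AB^\top\ne0$. Its first entry is an off-diagonal entry of $G\operatorname{diag}(I_R,0)G^{-1}$. Since $0<R<\ell$, this is a nonzero rational function of $G$, so it is almost surely nonzero. ∎

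### B. A limit for conditions based on ranks

Conditions that see only the ranks of sets of columns stop earlier. The following construction adapts Derksen's Vandermonde example [4] so that all $K$ datasets share one ambiguity.

**Proposition 1.** *Let all operators equal $I_N$, let $L_k=L$, and suppose $2(L+\min(R,L))\ge 3N-1$. For every $K$, there are real factors such that each matrix $[C_j,D_{1,j},\dots,D_{K,j}]$ has maximal Kruskal rank and $\mathcal C$ is not recoverable.*

*Proof.* Put $t=\min(R,L,N)$, so that $2t+2L\ge3N-1$. Let $v(z)=(1,z,\dots,z^{N-1})$ and $\mathcal V(z)=v(z)\circ v(z)\circ v(z)$.

Choose coprime real polynomials $Q_0,Q_1$ of degrees $2t$ and $2L$ with simple real roots. For $k\ge2$, let $Q_k=Q_1+\varepsilon_kQ_0$, with small distinct $\varepsilon_k\ne0$. The roots of $Q_0,\dots,Q_K$ are real and all distinct.

For $d\le3N-3$, the residues of $z^d/(Q_0Q_k)$ sum to zero. Hence, for every $k\ge1$,
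$$\mathcal E:=\sum_{Q_0(z)=0}\frac{\mathcal V(z)}{Q_0'(z)Q_1(z)}=-\sum_{Q_k(z)=0}\frac{\mathcal V(z)}{Q_0(z)Q_k'(z)}.$$
Any $3N-2$ of the tensors $\mathcal V(z)$ are independent, and $2t\le 3N-2$, so $\mathcal E\ne0$.

Split the first sum as $\mathcal C'-\mathcal C$, with $t$ terms in each part. Split the right-hand side as $\mathcal D_k-\mathcal D_k'$, with $L$ terms in each part. Add the same $R-t$ terms $\mathcal V(z)$, at new nodes, to $\mathcal C$ and $\mathcal C'$. Then $\mathcal C+\mathcal D_k=\mathcal C'+\mathcal D_k'$ for all $k$. Up to column scaling, the concatenated factors are Vandermonde matrices with distinct nodes. ∎

## V. Uniqueness of the decomposition

### A. A deterministic condition

The uni-mode condition of [3], on which [1] relies, charges for the full dimension of $\ker C$. We show that only a multiplicative part of this null space matters. Entrywise products of subspaces are also studied in coding theory [14].

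**Definition 2.** An *$(s,p)$-product* in $\ker C\subset\mathbb C^r$ is a pair of subspaces $S,T\subset\mathbb C^r$, of dimensions $s,p\ge1$, such that $\sigma*\tau$ is a nonzero element of $\ker C$ for all nonzero $\sigma\in S$ and $\tau\in T$.

**Theorem 3.** *Let $A,B,C$ have $r$ columns and Kruskal ranks $k_A,k_B,k_C$, with $k_C\ge\max(k_A,k_B)$. If $\ker C$ contains no $(s,p)$-product and*
$$k_A+k_B\ge r+s+p,$$
*then $[\![A,B,C]\!]$ is unique.*

There is never a product with $p=1$ and $s=r-\operatorname{rank}C+1$. This choice gives the inequality $k_A+k_B+\operatorname{rank}C\ge2r+2$ of [3], and so recovers Kruskal's theorem. The proof follows Kruskal's strategy (see also [6]), but contracts the tensor with $p$ vectors at once.

*Proof.* Let $[\![A',B',C']\!]$ be another decomposition with $r$ terms.

We may assume that $B$ has exactly $k_B$ rows. Indeed, choose $G$ with $k_B$ rows and $\operatorname{kr}(GB)=k_B$. If $[\![A,GB,C]\!]$ is unique, then $A'=A$ and $C'=C$ after reordering and rescaling. Then $B'=B$, because $A\odot C$ has full column rank.

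Put $q=k_B-p$. Since $k_A\le r$, we have $q\ge1$. By hypothesis, $r-q\le k_A-s$.

**Step 1 (contracting the second mode).** Let $F\subset\mathbb C^{k_B}$ be a $q$-dimensional subspace containing at least $q$ columns of $B'$. Take a $p\times k_B$ matrix $H$ with null space $F$, and set
$$J=\{i:b_i\notin F\},\qquad J'=\{i:b_i'\notin F\}.$$
Thus $|J'|\le r-q\le k_A-s$. Applying $H$ in the second mode and unfolding gives
$$A_JZ^\top=A'_{J'}Z'^\top,\qquad Z=C_J\odot HB_J, \tag{2}$$
with $Z'$ defined likewise.

Let $T$ be the row space of $HB$. It has dimension $p$, and its nonzero vectors have at most $k_B-1$ zero entries. Let $S$ be $\ker Z$, padded with zeros outside $J$. Then $\sigma*\tau\in\ker C$ for all $\sigma\in S$ and $\tau\in T$.

If $\sigma\ne0$, one of these products is nonzero, because $\sigma$ is supported in $J$. So $\sigma$ has more than $k_C\ge k_B$ nonzero entries, and therefore $\sigma*\tau\ne0$ for every nonzero $\tau\in T$. Since there is no $(s,p)$-product, $\dim S\le s-1$.

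If $|J|\ge k_A$, the left side of (2) has rank at least $k_A-s+1>|J'|$, which is impossible. Hence $|J|<k_A\le k_C$. Then $S=0$, and both $A_J$ and $Z$ have full column rank. So (2) gives $|J|\le|J'|$ and $\operatorname{span}A_J\subset\operatorname{span}A'_{J'}$. Since $F$ contains at most $q$ columns of $B$, we also have $|J|\ge r-q$. Therefore
$$|J|=|J'|=r-q,\qquad \operatorname{span}A_J=\operatorname{span}A'_{J'}. \tag{3}$$
In particular, no $q$-dimensional subspace contains $q+1$ columns of $B'$. So any $q+1$ columns of $B'$ are independent.

**Step 2 (recovering $B$).** This step is Kruskal's permutation argument. We claim that, for $t=q,\dots,1$, the span of any $t$ columns of $B'$ contains at least $t$ columns of $B$. The case $t=q$ is (3).

Assume the claim for some $t\ge2$. Let $V$ be spanned by $t-1$ columns of $B'$ and contain $m$ columns of $B$. Adjoining one more column of $B'$ gives $r-t+1$ subspaces, any two of which meet exactly in $V$. Counting columns of $B$ gives
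$$m+(r-t+1)(t-m)\le r.$$
Since $r>t$, this implies $m\ge t-1$, which proves the claim.

By the case $t=1$, each column of $B'$ is proportional to a column of $B$. No two columns of $B'$ are proportional, so $B'=B$ after reordering and rescaling.

**Step 3 (recovering $A$ and $C$).** Now (3) gives $\operatorname{span}A'_J=\operatorname{span}A_J$ for every $J$ of size $r-q$. Fix $i$ and a set $I\ni i$ of size $r-q+1\le k_A$. The columns of $A_I$ are independent, so
$$a_i'\in\bigcap_{l\in I\setminus\{i\}}\operatorname{span}A_{I\setminus\{l\}}=\operatorname{span}a_i.$$
Write $a_i'=\lambda_ia_i$. Since $A\odot B$ has full column rank, $\lambda_ic_i'=c_i$ for all $i$. ∎

### B. Generic recoverability conditions

**Theorem 4.** *Let $C\in\mathbb C^{N\times r}$ be generic over $\mathbb Q$. Then $[\![A,B,C]\!]$ is unique for all $A$ and $B$ such that $\operatorname{kr}A,\operatorname{kr}B\le N$ and*
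$$\operatorname{kr}A+\operatorname{kr}B\ge r+7.$$

Here $A$ and $B$ may depend on $C$. The hypotheses imply $r\le2N-7$ and $\operatorname{kr}C=\min(N,r)\ge\max(\operatorname{kr}A,\operatorname{kr}B)$. So the theorem follows from Theorem 3 and the next lemma.

**Lemma 2.** *If $C\in\mathbb C^{N\times r}$ is generic over $\mathbb Q$ and $r\le2N-7$, then $\ker C$ contains no $(3,4)$-product.*

*Proof.* Consider any $(s,p)$-product $(S,T)$ in $\ker C$. Arrange bases of $S$ and $T$ as the rows of two matrices, and call their columns $u_i\in\mathbb C^s$ and $v_i\in\mathbb C^p$. Put
$$y_i=u_i\otimes v_i,\qquad Y=[y_1,\dots,y_r],\qquad W=\operatorname{span}Y,\qquad m=\dim W.$$
Then $YC^\top=0$. Also $m\ge p$, because multiplication by a nonzero $\sigma\in S$ is injective on $T$.

If $y_i\ne0$, let $\Pi_i=u_i\otimes\mathbb C^p+\mathbb C^s\otimes v_i$, which has dimension $s+p-1$. Otherwise let $\Pi_i=0$. Put $\delta_i=\dim(W\cap\Pi_i)$.

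**Step 1 (a tangent space count).** Choose a set $I$ of size $m$ such that the $y_i$, $i\in I$, form a basis of $W$. We claim that
$$mN\le m(s+p-1)+\sum_{l\notin I}\delta_l. \tag{4}$$
Let $\mathbb L$ be the field generated by the entries of $C$ and of all $u_i,v_i$. The derivations $\partial:\mathbb L\to\mathbb C$ form a complex vector space. Since $C$ is generic, $\partial C$ takes every value in $\mathbb C^{N\times r}$. Differentiating $YC^\top=0$ gives
$$(\partial Y)C^\top=-Y(\partial C)^\top.$$
The right side ranges over a space of dimension $mN$. So the matrices $\partial Y$ form a space of dimension at least $mN$.

On the other hand, $\partial y_i\in\Pi_i$ for every $i$. The columns of $\partial Y$ indexed by $I$ thus account for at most $m(s+p-1)$ dimensions. Suppose these columns vanish. Writing $y_l=\sum_{i\in I}\lambda_{li}y_i$ with $\lambda_{li}\in\mathbb L$, we get
$$\partial y_l=\sum_{i\in I}(\partial\lambda_{li})y_i\in W\cap\Pi_l.$$
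This proves (4). In particular,
$$\text{if }\delta_i\le m/2\text{ for all }i,\text{ then }r\ge2N-2(s+p-1)+m. \tag{5}$$

**Step 2 (passing to a smaller product).** Let $s,p\ge2$ and $y_i\ne0$. The vectors of $S$ and of $T$ that vanish in coordinate $i$ form an $(s-1,p-1)$-product. Passing to it applies to $W$ the quotient map
$$\mathbb C^s\otimes\mathbb C^p\to(\mathbb C^s/u_i)\otimes(\mathbb C^p/v_i),$$
whose kernel is $\Pi_i$. So the value of $m$ for the smaller product is $m-\delta_i$.

**Step 3 (every $(2,3)$-product has $m\ge5$).** Since $m\ge3$ and $r\le2N-7$, (5) gives an index with $\delta_i>m/2$. By Step 2, $\delta_i>m-\delta_i\ge2$. Hence $m\ge5$.

**Step 4 (there is no $(3,4)$-product).** By Steps 2 and 3, $m-\delta_i\ge5$ whenever $y_i\ne0$. For such $i$ we have $\delta_i\ge1$, so $m\ge6$. Now (5) gives an index with $\delta_i>m/2$, and so
$$6\ge\delta_i>m-\delta_i\ge5.$$
Thus $m=11$, and $W$ is the hyperplane defined by a nonzero $3\times4$ matrix $\Gamma$.

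If $\delta_l=6$, then $\Pi_l\subset W$, and hence $\Gamma v_l=0$. A nonzero row of $\Gamma$ therefore gives a nonzero $\tau\in T$ that vanishes at all such $l$. For nonzero $\sigma\in S$, the vector $\sigma*\tau\in\ker C$ has at least $N+1$ nonzero entries. So at most $r-N-1$ indices have $\delta_l=6$. Then (4) gives
$$11N\le66+5(r-11)+(r-N-1),$$
that is, $12N\le6r+10$. This contradicts $r\le2N-7$. ∎

**Corollary 1.** *Let $A,B,C$ have $r$ columns and $n,n',n''$ rows, with $2\le n\le n'\le n''$. If each of the three matrices is generic over $\mathbb Q$ and $r\le n+n'-7$, then $[\![A,B,C]\!]$ is unique.*

*Proof.* The case $r=1$ is trivial. Use Theorem 1 if $2\le r\le n'$, and Theorem 4 if $r>n'$. ∎

The conclusion is false for $r=n+n'-1$. Indeed, the construction in Case N1, with $R=K=1$ and identity operators, gives a second decomposition that contains the new term $u\circ v\circ c$.

We now return to the coupled model. Call dataset $k$ *resolved* if it satisfies (1) or
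$$R+L_k\le n_k+n_k'-7. \tag{6}$$

**Theorem 5.** *The model is mode-wise unique under the following conditions.*

**B1:** *For each mode $j$, there is a resolved dataset $\xi_j$ with $P_{\xi_j,j}$ invertible.*

**B2:** *At least two datasets are resolved.*

*Proof.* Let $\mathbb K_0$ be the field generated by the entries of the operators, and let each $\Theta_j$ be generic over $\mathbb K_0$. By G1, Theorem 1 and Corollary 1, every resolved $\mathcal Y_k$ has a unique decomposition with $R+L_k$ terms. We finish with the matching argument of [1, Theorem 3].

Choose a resolved $\eta\ne\xi_1$. Let $x'=a_1'\circ a_2'\circ a_3'$ be a term of an alternative common tensor. Its view in each resolved dataset is one of the true terms of that dataset.

If $\xi_j\ne\eta$, then $a_j'$ is proportional to a column of $[C_j,P_{\xi_j,j}^{-1}D_{\xi_j,j}]$, and $P_{\eta,j}a_j'$ is proportional to a column of $[P_{\eta,j}C_j,D_{\eta,j}]$. By G1, no two columns of
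$$[P_{\eta,j}C_j,\;P_{\eta,j}P_{\xi_j,j}^{-1}D_{\xi_j,j},\;D_{\eta,j}]$$
are proportional. So both columns come from the same column of $C_j$.

Taking $j=1$ shows that $\mathscr P_\eta(x')=\mathscr P_\eta(x)$ for a true common term $x$. Each $a_j'$ is then proportional to the mode-$j$ factor of $x$. This follows from the previous paragraph if $\xi_j\ne\eta$, and from the invertibility of $P_{\eta,j}$ otherwise. Hence $x'=x$. Different alternative terms have different views in $\mathcal Y_\eta$, so the two common tensors coincide. ∎

**Example 1.** Let $\mathcal C$ be $120\times120\times120$. Suppose that three datasets each observe one mode fully and the other two at size $100$, with one fixed reduction operator per mode. The conditions of [1] allow $R+L_k\le159$, while Theorem 5 allows $R+L_k\le193$. By N2, mode-wise uniqueness fails as soon as one dataset has $R+L_k\ge200$.

**Example 2.** The image fusion experiment of [1] has datasets of sizes $36\times36\times200$ and $145\times145\times10$. Inequality (1) allows $R+L_1\le70$ and $R+L_2\le149$. By N2, mode-wise uniqueness fails if $R+L_1\ge72$ or $R+L_2\ge155$. For these sizes, no mode-wise condition can improve the two bounds of [1] by more than one and five, respectively.

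### C. Recovery from many datasets

With many datasets, neither unique individual decompositions nor full-resolution modes are needed. Call dataset $k$ *informative* if it is resolved, or if
$$L_k<n_k'\quad\text{and}\quad n_k(n_k''-L_k)\ge n_k'. \tag{7}$$
Condition (7) does not involve $R$. For $N\times N\times N$ datasets it reads $L_k<N$. Put $\omega=2R(M_1+M_2+M_3)$.

**Theorem 6.** *Suppose that every nonzero tensor $\mathcal E$ of rank at most $2R$ has $\mathscr P_k(\mathcal E)\ne0$ for more than $3\omega$ informative datasets. Then the model is mode-wise unique.*

The proof rests on the following lemma.

**Lemma 3.** *Let $\mathcal E\ne0$ be an $n\times n'\times n''$ tensor over $\mathbb K$, with $2\le n\le n'\le n''$. Let $A,B,C$ have $L$ columns, and let each of them be generic over $\mathbb K$. If $L<n'$ and $n(n''-L)\ge n'$, then $[\![A,B,C]\!]+\mathcal E$ has rank greater than $L$.*

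*Proof.* Suppose that $\mathcal E=[\![A',B',C']\!]-[\![A,B,C]\!]$, where $A',B',C'$ have $L$ columns. Let $\mathcal W$ be the span of the mode-2 slices of $\mathcal E$. This space of $n\times n''$ matrices is defined over $\mathbb K$ and has dimension at most $n'$.

**Step 1 (removing the alternative terms).** If $\operatorname{span}B'\subset\operatorname{span}B$, then all mode-2 fibers of $\mathcal E$ lie in $\operatorname{span}B$, contrary to G2. So this inclusion fails. Since $\operatorname{rank}B=L\ge\operatorname{rank}B'$, the reverse inclusion fails too. Hence some vector $h$ has $h^\top B'=0$ and $h^\top B\ne0$.

For any such $h$, let $J$ be the support of $h^\top B$, and put $w=|J|$. Contracting $\mathcal E$ with $h$ gives
$$X=-A_J\operatorname{diag}(h^\top B_J)\,C_J^\top\in\mathcal W,$$
which has rank $\rho=\min(w,n)$. Scale $h$ so that one entry of $X$ equals $1$. Let $\theta$ be the transcendence degree of $\mathbb K(X)$ over $\mathbb K$, so that $\theta\le\dim\mathcal W-1$.

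The space $\operatorname{span}C_J$ contains the row space of $X$. Over $\mathbb K(X)$, it therefore has transcendence degree at most $(w-\rho)(n''-w)$. Comparing with G2 gives
$$\rho(n''-w)\le\theta\le\dim\mathcal W-1\le n'-1. \tag{8}$$
If equality holds throughout, then $X$ represents a generic point of $\mathbb P(\mathcal W)$, and so it has the largest rank in $\mathcal W$.

**Step 2 (excluding all values of $w$ but one).** There are three cases.

- If $w=1$, equality holds in (8), so all matrices in $\mathcal W$ have rank at most one. They then share a column space or a row space, which is defined over $\mathbb K$. It is spanned by a column of $A$ or of $C$, contrary to G2.
- If $w\ge n$, then $\rho(n''-w)\ge n(n''-L)\ge n'$, contrary to (8).
- If $2\le w<n$ and $w\le n''-2$, then $\rho(n''-w)\ge2(n''-2)\ge n''$, contrary to (8).

The only remaining possibility is $n=n'=n''=N$ and $w=L=N-1\ge2$.

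**Step 3 (the remaining case).** Every nonzero vector of the space $\{h^\top B:h^\top B'=0\}$ now has full support, so this space is a line. No nonzero $h$ annihilates both $B$ and $B'$, because $\operatorname{span}B$ is a hyperplane that does not contain $\operatorname{span}B'$. Hence $B'$ has rank $N-1$, and its columns are independent.

Equality holds in (8), so the largest rank of a mode-2 contraction of $\mathcal E$ is $N-1$. The hypotheses are now symmetric in the modes, so the same is true in modes 1 and 3.

Let $f$ and $g$ span the left null spaces of $A$ and $C$. They also span the left and right null spaces of $X$. The determinant vanishes on $\mathcal W$, and differentiating it at $X$ gives $f^\top X'g=0$ for all $X'\in\mathcal W$. This says that
$$\sum_i(f^\top a_i')(g^\top c_i')\,b_i'=0.$$
So $(f^\top a_i')(g^\top c_i')=0$ for every $i$.

By G2, however, $f$ spans a generic line over $\mathbb K$. The contraction of $\mathcal E$ with $f$, which equals $\sum_i(f^\top a_i')b_i'c_i'^\top$, therefore has the largest possible rank $N-1=L$. Thus $f^\top a_i'\ne0$ for all $i$. Likewise $g^\top c_i'\ne0$ for all $i$, which is a contradiction. ∎

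*Proof of Theorem 6.* Let each $\Theta_j$ be generic over the field $\mathbb K_0$ of the operators. Suppose that an alternative decomposition has $\mathcal C'\ne\mathcal C$. Adjoin the factors of $\mathcal C$ and $\mathcal C'$ to $\mathbb K_0$. The resulting field $\mathbb K$ has transcendence degree at most $\omega$ over $\mathbb K_0$.

Apply G3 in each of the three modes. This gives an informative $k$ such that
$$\mathcal E_k=\mathscr P_k(\mathcal C-\mathcal C')\ne0$$
and each of $D_{k,1},D_{k,2},D_{k,3}$ is generic over $\mathbb K$. Note that $\mathcal D_k+\mathcal E_k=\mathcal D_k'$. If (7) holds, this contradicts Lemma 3.

Otherwise dataset $k$ is resolved, so the $R$ terms of $\mathscr P_k(\mathcal C')$ are among the true terms of $\mathcal Y_k$. They have entries in $\mathbb K$, whereas no term of $\mathcal D_k$ does, by G2. They are therefore the $R$ terms of $\mathscr P_k(\mathcal C)$. This gives $\mathcal E_k=0$, again a contradiction. ∎

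Combining the lower and upper bounds locates the threshold.

**Corollary 2.** *Let all datasets have size $N_1\times N_2\times N_3$, with $N_1\le N_2\le N_3$ and $L_k=L$. Put*
$$\Lambda=N_1+N_2-\min(R+1,N_1).$$

1) *If $L\ge\Lambda$, the model is not mode-wise unique, for any operators and any $K$.*

2) *Let $K>4\omega$, and let the operators be all invertible or jointly generic over $\mathbb Q$. If $N_2\le6N_1$ and $L\le\Lambda-6$, the model is mode-wise unique.*

3) *For $K$ and operators as in 2), suppose that $R\ge N_1-1$ and $N_1(N_3-N_2+1)\ge N_2$. Then the model is mode-wise unique if and only if $L<\Lambda=N_2$.*

4) *For identity operators, $K\ge3$ datasets suffice whenever $L+\min(R,L)\le N_1+N_2-7$.*

*Proof.* Part 1) is N1.

In 2), inequality (6) holds if $R+1\le N_1$, and (7) holds otherwise. In 3), $L<N_2$ implies (7). So all datasets are informative.

Invertible operators annihilate no nonzero tensor. For generic operators, a nonzero $\mathcal E$ of rank at most $2R$ has entries in a field of transcendence degree at most $\omega$. By G3, all but $\omega$ of the operator triples are generic over that field, and these do not annihilate $\mathcal E$. Theorem 6 then applies.

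For 4), use Theorem 5 if $R\le L$. Otherwise apply it to
$$\mathcal Y_1-\mathcal Y_2=\mathcal D_1-\mathcal D_2,\qquad \mathcal Y_1-\mathcal Y_3=\mathcal D_1-\mathcal D_3.$$
This is a personalized model with common tensor $\mathcal D_1$. It determines $\mathcal D_1$, and hence $\mathcal C=\mathcal Y_1-\mathcal D_1$. ∎

**Remark 1.** The proof of 4) uses only the uniqueness of two tensors and the absence of proportional columns. With Theorem 1 in place of Corollary 1, it shows that maximal Kruskal ranks suffice for $N\times N\times N$ datasets when $K\ge3$ and $L+\min(R,L)\le3N/2-1$. Proposition 1 is therefore exact.

## VI. Conclusions and perspectives

We determined how far the uniqueness conditions of [1] can be relaxed without assuming anything about the dependence between modes. For cubic datasets, conditions based on Kruskal ranks stop exactly at $L+\min(R,L)\le3N/2-1$. General mode-wise conditions stop within five units of $L=2N-1-\min(R+1,N)$, and exactly at $L=N-1$ when $R\ge N-1$. Any guarantee beyond this range must relate the factors of different modes, as the jointly generic results of [8]–[10] do.

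Three questions remain. The first is to settle the five undecided values of $L$ when $R$ is small. The second is to reduce the number of datasets in Theorem 6, which we have not optimized. The third is computational: our proofs give no efficient algorithm, and we do not know whether the method of [9] can be extended to factors that are generic only mode by mode.
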